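# Partially Specified Spatial Autoregressive Model with a Wide Neural Network: Why a Known Error Variance Should Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be added to the spatial autoregressive model to describe nonlinear effects of covariates. The likelihood theory of Wang and Andrews for this model fixes the number of neurons and treats the error variance as known. In this work we ask how wide the network can be before it distorts the estimate of spatial dependence. For $n$ locations with independent, identically distributed covariates, the answer depends on whether the known variance is used. If it is used and the errors are normal, the estimator of a nonzero spatial parameter keeps its centered normal limit exactly when the width is $o(\sqrt n/\ln n)$, and wider networks pull it toward zero. If the variance is estimated instead, the estimator is asymptotically normal and efficient for every diverging width of order $o(n/\ln n)$. This second result allows heavy-tailed errors and needs no smoothness of the regression function, no convergence rate and no sample splitting. Finally, with normal errors and a width much larger than $\sqrt n$, no estimator can profit from knowing the variance, in the local minimax sense.

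## 1 Introduction

Observations taken at neighboring locations tend to resemble each other, and a spatial regression must separate the influence of neighbors from that of covariates. The spatial autoregressive (SAR) model does this with a linear regression function and one spatial parameter $\rho$. Its likelihood theory was developed by Ord [17] and Lee [13]. When linearity is doubtful, one uses the partially specified model

$$y_s=\rho\sum_{i=1}^n w_{si}y_i+g(x_s)+\varepsilon_s,\qquad s=1,\dots,n. \tag{1}$$

Su and Jin [19] estimated the unknown function by local polynomials, and Zhang and Yang [23] used a linear sieve, both under smoothness conditions. Wang and Andrews [22] took $g$ to be a network with $h$ logistic neurons, giving the PSAR-ANN model. They studied maximum likelihood for fixed $h$ and possibly non-Gaussian errors of variance one.

A network approximates an unknown function only when its width grows, and a wide network also fits noise. What does this do to the estimate of $\rho$? Gupta and Robinson [9] allowed a slowly increasing number of parameters in SAR models, and Martellosio and Hillier [14] corrected the profile score for many linear regressors. Geniaux [6] studied flexible fits that compete with the spatial lag when covariates are spatially structured, and proved asymptotic normality for a fixed spline basis. These results do not cover wide networks with fitted inner weights.

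General semiparametric theory does not settle the question either. Chen and White [1] obtain normality from network estimates converging faster than $n^{-1/4}$. The profile likelihood expansion of Murphy and van der Vaart [16] uses Donsker conditions. Chernozhukov *et al.* [2] avoid those conditions by splitting the sample, and Wager *et al.* [20] show that, with splitting, mere consistency suffices in randomized experiments.

The purpose of this paper is to answer the question for the ordinary maximum likelihood estimator (MLE). For normal errors, a true network of fixed size and $\rho\ne0$, our results are as follows. The entries are asymptotic variances multiplied by $n$, and $J_n$ and $\tau$ are defined below.

| Width | MLE, variance fixed at its true value | MLE, variance estimated |
|---|---|---|
| $1\ll h\ll\sqrt n/\ln n$ | $1/(J_n+2\tau^2)$ | $1/J_n$ |
| $\sqrt n/\ln n\ll h\ll n/\ln n$ | not $\sqrt n$-consistent | $1/J_n$ |

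The last column also holds for bounded measurable regression functions and for $t$ errors. For $h\gg\sqrt n$ and normal errors, $1/J_n$ is the local minimax bound even when the variance is known. Unlike much of the SAR literature, we require i.i.d. covariates, and Section 6 shows that this cannot simply be dropped.

Our main step is to write the error in the profile score as a permutation statistic, and then to transfer its tail bound between values of $\rho$ by a change of measure. Several ingredients have a history. Randomization distributions were used for spatial correlation by Cliff and Ord [3] and for regression residuals by Rosenbaum [18]. Gouriéroux, Monfort and Zakoïan [8] and Jin and Wang [11] showed that free location and scale parameters can protect spatial estimates against a wrong error density. Fukumizu [5] showed that two redundant neurons gain a log-likelihood of order at least $\ln n$. Random regression functions that imitate noise appear in the lower bounds of Wang, Brown, Cai and Levine [21].

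Sections 2 and 3 give the model and its likelihood. Section 4 identifies $\rho$ through exchangeability. Section 5 proves the three theorems, and Section 6 gives two examples.

## 2 Model Specification

We identify a function $g$ with the vector $(g(x_1),\dots,g(x_n))'$ and write $X=(x_1,\dots,x_n)'$. The data follow

$$Y=\rho_0WY+g_0+\varepsilon .$$

We fit networks of width $h=h_n$,

$$g(x)=\mu+x'\beta+\sum_{i=1}^h\lambda_iF(\gamma_{i0}+x'\gamma_i),\qquad F(u)=(1+e^{-u})^{-1}.$$

This is the regression function of [22] with a constant among the covariates.

As usual for sieves, we bound the weights and the output. We do so in a way that does not depend on the units of $Y$. Let $\bar g$ and $\operatorname{sd}(g)$ be the mean and standard deviation of the $n$ fitted values, and fix a constant $\kappa$. The class $\mathcal G_n$ of *admissible* networks is defined by

$$|\gamma_{ij}|\le n^6,\qquad |\beta_j|,|\lambda_i|\le n^6\operatorname{sd}(g),\qquad \max_s|g(x_s)-\bar g|\le\kappa\operatorname{sd}(g). \tag{2}$$

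Any larger exponent would serve equally well. The class is closed under $g\mapsto c_1+c_2g$ and does not depend on the order of the $x_s$.

Primes denote transposes, dots denote derivatives, and scalar functions act on vectors entrywise. We write $\|u\|$ for the Euclidean norm, $u^c=u-\bar u\mathbf 1$ for the centered vector, and $u\odot w$ for the entrywise product. For a matrix, $\|B\|_F$ is the Frobenius norm and $\|B\|_{rc}$ is the largest absolute row or column sum, which bounds the operator norm.

For a random variable, $\|\xi\|_{sg}=\inf\{k>0:\mathbb E e^{\xi^2/k^2}\le2\}$. For a vector, $\|u\|_{sg}$ is this norm for a uniformly chosen entry. Positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

## 3 Likelihood Function

Put $S(\rho)=I-\rho W$ and $z=z(\rho)=S(\rho)Y$. Let $P_{\rho,\sigma,g}$ be the law of $(X,Y)$ when the errors in (1) are multiplied by $\sigma$, and let $P=P_{\rho_0,1,g_0}$ be the true law. If $f$ is the density of $\varepsilon_s$, the log-likelihood is

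$$\mathcal L(\rho,\sigma,g)=\ln|S(\rho)|-n\ln\sigma+\sum_{s=1}^n\ln f\Big(\frac{z_s-g(x_s)}{\sigma}\Big).$$

We compare the global maximizers $\hat\rho$ and $\tilde\rho$ of the two profiles

$$p(\rho)=\max_{\sigma,\ g\in\mathcal G_n}\mathcal L(\rho,\sigma,g),\qquad \tilde p(\rho)=\max_{g\in\mathcal G_n}\mathcal L(\rho,1,g).$$

Thus $\tilde\rho$ uses the unit-variance likelihood of [22]. We make the following assumptions.

**Assumption 1.** The pair $(\rho,\sigma)$ ranges over $[-r,r]\times[\sigma_-,\sigma_+]$, where $|\rho_0|<r<1$ and $0<\sigma_-<1<\sigma_+$.

**Assumption 2.** $W$ is the row-standardized adjacency matrix of a simple undirected graph whose degrees lie between $1$ and a constant $\Delta$.

**Assumption 3.** The $x_s$ are i.i.d. in a compact set $\mathcal X\subset\mathbb R^q$ and independent of $\varepsilon$. The function $g_0$ is measurable, and $\sup_{\mathcal X}|g_0-m_0|<\kappa\sqrt{v_0}$, where $m_0$ and $v_0$ are the mean and variance of $g_0(x_s)$.

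**Assumption 4.** The $\varepsilon_s$ are i.i.d. with mean zero, variance one and a positive $C^2$ density $f$. The score $\psi=-\dot f/f$ has a bounded derivative. Either $\psi$ is bounded or $\|\varepsilon_1\|_{sg}<\infty$.

**Assumption 5.** $h\to\infty$ and $h\ln n=o(n)$.

Assumption 2 includes rook and queen contiguity. Define

$$G(\rho)=WS(\rho)^{-1},\qquad \tau(\rho)=n^{-1}\operatorname{tr}G(\rho),\qquad H(\rho)=G(\rho)-\tau(\rho)I.$$

We omit the argument at $\rho_0$ and always write $t=\rho-\rho_0$. By reversibility of the random walk, every power of $W$ has column sums at most $\Delta$. Hence $S(\rho)^{-1}$, $G(\rho)$ and $H(\rho)$ have bounded $\|\cdot\|_{rc}$ norms. Each has $\mathbf 1$ as an eigenvector.

The eigenvalues $\omega_i$ of $W$ lie in $[-1,1]$, with mean zero and variance $n^{-1}\operatorname{tr}W^2\ge1/\Delta$. The function $\omega/(1-\rho_0\omega)$ has derivative at least $1/4$ on this interval. It follows that

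$$\operatorname{tr}H^2\ge\frac{n}{16\Delta},\qquad \tau=\frac{\rho_0}{n}\sum_i\frac{\omega_i^2}{1-\rho_0\omega_i}. \tag{3}$$

In particular, $\tau$ has the sign of $\rho_0$, and $|\tau|\ge|\rho_0|/(2\Delta)$.

Assumption 3 allows any bounded $g_0$ with $v_0>0$, provided $\kappa$ is large enough. By Lusin's theorem, $g_0$ is an $L^2$ limit of continuous functions with values in $[\inf g_0,\sup g_0]$. Logistic networks are uniformly dense in $C(\mathcal X)$ [4]. A fixed, sufficiently accurate network obtained in this way is admissible w.h.p. by the law of large numbers. Therefore

$$\min_{g\in\mathcal G_n}\|g-g_0\|=o_p(\sqrt n). \tag{4}$$

Assumption 4 includes normal errors and standardized $t$ errors with more than two degrees of freedom, but not Laplace errors. It gives $|\psi(u)|\le C(1+|u|)$. Taylor expansion of $\ln f$ gives $f(u)\le CP(|\varepsilon_1-u|\le1)$, so $f$ is bounded and vanishes at infinity. Put $I_1=\mathbb E\psi^2(\varepsilon_1)$ and $I_2=\operatorname{Var}\{\varepsilon_1\psi(\varepsilon_1)\}>0$. Integration by parts gives

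$$\mathbb E\psi(\varepsilon_1)=0,\quad \mathbb E\varepsilon_1\psi(\varepsilon_1)=1,\quad \mathbb E\dot\psi(\varepsilon_1)=I_1\ge1,\quad \mathbb E\varepsilon_1^2\dot\psi(\varepsilon_1)=I_2-1. \tag{5}$$

The likelihood tends to $-\infty$ as $\|g\|\to\infty$, so by (2) the maximizing parameters form a nonempty compact set. Let $(\hat\sigma_\rho,\hat g_\rho)$ be the lexicographically first maximizer in the definition of $p(\rho)$. It is a measurable, symmetric function of the pairs $(x_s,z_s)$. Set

$$a=a(\rho)=\hat\sigma_\rho^{-1}\psi\{(z-\hat g_\rho)/\hat\sigma_\rho\}.$$

Shifting and rescaling $\hat g_\rho$ give the first-order conditions $a'\mathbf 1=0$ and $a'\hat g_\rho=0$. If $\hat\sigma_\rho$ is interior, then also $a'(z-\hat g_\rho)=n$, and hence $a'z=n$.

The function $p$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial\mathcal L/\partial\rho$ at any maximizer. Thus, for almost every $\rho$ with $\hat\sigma_\rho$ interior,

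$$\dot p(\rho)=a'G(\rho)z-\operatorname{tr}G(\rho)=a'H(\rho)z. \tag{6}$$

Estimating the variance therefore turns the profile score into a bilinear form whose matrix has trace zero.

## 4 Model Identification

The weights of a wide network are not identified, and we do not try to identify them. We identify $\rho_0$ as the only value at which the entries of $z(\rho)$ are exchangeable. The first lemma shows that a bilinear form with trace zero is small under exchangeability. Define

$$\Lambda(u,w)=\min\{\|u\|\,\|w\|_{sg},\ \|u\|_{sg}\|w\|\}+\|u\odot w\|.$$

**Lemma 1.** Let $u,w\in\mathbb R^n$ each sum to zero, let $\operatorname{tr}B=0$, and let $\Pi$ be a uniform random permutation. Then, for an absolute constant $C$,

$$\Big\|\sum_{s,j}B_{sj}u_{\Pi(s)}w_{\Pi(j)}\Big\|_{sg}\le C\|B\|_{rc}\,\Lambda(u,w).$$

*Proof.* The entries of a randomly permuted vector are negatively associated [12]. Thus $\mathbb E\exp\sum_i e_iw_{\Pi(i)}\le\prod_i\mathbb E\exp(e_iw_{\Pi(i)})$ whenever the $e_i$ have one sign. Splitting a general vector $e$ into its positive and negative parts gives, for every $w$ with zero sum,

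$$\Big\|\sum_ie_iw_{\Pi(i)}\Big\|_{sg}\le C\|e\|\,\|w\|_{sg}. \tag{7}$$

Assume $\|B\|_{rc}=1$. Apply (7) with coefficients $u\odot w$ to the diagonal of $B$, permuted by $\Pi^{-1}$. This bounds the diagonal terms by $C\|u\odot w\|$.

The off-diagonal part of $B$ is a difference of two doubly substochastic matrices. Each is a convex combination of zero-one matrices having at most one nonzero entry in each row and column [15]. The arcs of such a matrix form disjoint paths and cycles, here without loops, and so split into three sets of vertex-disjoint arcs. It therefore suffices to bound

$$\sum_{i\le m}u_{\Pi(i)}w_{\Pi(m+i)},\qquad m\le n/2.$$

Condition on $\Pi(1),\dots,\Pi(m)$. The remaining entries of $w$ number at least $n/2$. Hence their $sg$ norm, and the absolute value of their mean $w^*$, are at most $C\|w\|_{sg}$. By (7), the sum $\sum_{i\le m}u_{\Pi(i)}(w_{\Pi(m+i)}-w^*)$ has norm at most $C\|u\|\|w\|_{sg}$, conditionally and therefore unconditionally.

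The term left over is $w^*\sum_{i\le n}(1_{\{i\le m\}}-m/n)u_{\Pi(i)}$. It obeys the same bound, by (7) with coefficients $u$. Interchanging $u$ and $w$ completes the proof. ∎

Under $P$ we have $z(\rho)=A_\rho(g_0+\varepsilon)$, where $A_\rho=S(\rho)S(\rho_0)^{-1}=I-tG$. The next lemma shows that its covariance matrix is far from a multiple of $I$ when $\rho\ne\rho_0$.

**Lemma 2.** The matrix $B_\rho=A_\rho A_\rho'-n^{-1}\operatorname{tr}(A_\rho A_\rho')I$ satisfies $\|B_\rho\|_F^2\ge cnt^2$.

*Proof.* The eigenvalues $\alpha_i=1-t\omega_i/(1-\rho_0\omega_i)$ and singular values $\varsigma_i$ of $A_\rho$ lie in a fixed compact subset of $(0,\infty)$. For numbers in such a set, the logarithm of the ratio of the arithmetic to the geometric mean lies between two positive multiples of their variance. Now $\prod\varsigma_i^2=\prod\alpha_i^2$, while $\sum\varsigma_i^2\ge\sum\alpha_i^2$. Hence

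$$n^{-1}\|B_\rho\|_F^2=\operatorname{var}(\varsigma_i^2)\ge c\operatorname{var}(\alpha_i^2)\ge ct^2\operatorname{var}(\omega_i)\ge ct^2. \qquad ∎$$

## 5 Asymptotic Results

Assumptions 1–5 hold throughout this section.

### 5.1 Preliminary

Write $\zeta=g_0-m_0\mathbf 1+\varepsilon$, and define $U_n=\psi(\varepsilon)'H\zeta$ and

$$nJ_n=I_1(1+v_0)\sum_{s\ne j}H_{sj}^2+\sum_{s\ne j}H_{sj}H_{js}+(I_1v_0+I_2)\sum_sH_{ss}^2.$$

**Lemma 3.** (a) Let $\alpha_s,u_s,w_s$ be functions of $(x_s,\varepsilon_s)$ with $|\alpha_s|\le C$ and $|u_s|+|w_s|\le C(1+|\varepsilon_s|)$. If $\|B_1\|_{rc},\|B_2\|_{rc}\le C$, then $\sum_s\alpha_s(B_1u)_s(B_2w)_s$ differs from its mean by $o_p(n)$.

(b) We have $c\le J_n\le C$ and $U_n/\sqrt{nJ_n}\xrightarrow{d}N(0,1)$.

(c) For normal errors, the same holds for $\tilde U_n=U_n+\tau(\|\varepsilon\|^2-n)$ and $\tilde J_n=J_n+2\tau^2$.

*Proof.* (a) Multiply $u_s$ and $w_s$ by $1_{\{|\varepsilon_s|\le k\}}$. By Cauchy–Schwarz, this changes the sum in $L^1$ by an arbitrarily small multiple of $n$ when $k$ is large. After truncation, changing one pair $(x_s,\varepsilon_s)$ changes the sum by a bounded amount. Its variance is then $O(n)$ by the Efron–Stein inequality.

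(b) For centered i.i.d. pairs $(u_s,w_s)$,

$$\operatorname{Var}(u'Bw)=\mathbb Eu_1^2\,\mathbb Ew_1^2\sum_{s\ne j}B_{sj}^2+(\mathbb Eu_1w_1)^2\sum_{s\ne j}B_{sj}B_{js}+\operatorname{Var}(u_1w_1)\sum_sB_{ss}^2. \tag{8}$$

Thus $U_n$ has mean $\operatorname{tr}H=0$ and variance $nJ_n$. Moreover, $nJ_n\ge c(\|H\|_F^2+\operatorname{tr}H^2)\ge cn$ by (3) and (5).

Replace $G$ by $\sum_{i<k}\rho_0^iW^{i+1}$, and replace $\psi(\varepsilon_s)$ and $\zeta_s$ by their centered truncations at level $k$. By (8), the variance of the change is an arbitrarily small multiple of $n$ for large $k$. What remains is a sum of $n$ bounded variables with a dependency graph of bounded degree and variance at least $cn$. Such sums, once standardized, are asymptotically normal [10].

(c) The two summands are uncorrelated because $\operatorname{tr}H=0$, and the same truncation argument applies. ∎

### 5.2 Consistency Results

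Write $\mathcal L_0=\mathcal L(\rho_0,1,g_0)$.

**Lemma 4.** There is a constant $M$ with the following property. For every $\eta>0$ there is $c_\eta>0$ such that, w.h.p., all $(\rho,\sigma,g)$ with $g\in\mathcal G_n$ and $\mathcal L(\rho,\sigma,g)\ge\mathcal L_0-c_\eta n$ satisfy

$$\max_s|g(x_s)|\le M,\qquad |\rho-\rho_0|+|\sigma-1|+n^{-1/2}\|g-g_0\|\le\eta.$$

*Proof.* W.h.p. $\|\varepsilon\|^2\le2n$, and then $\mathcal L_0\ge-Cn$ and $\sup_\rho\|z(\rho)\|^2\le Cn$.

*Step 1: boundedness.* Let $R=\max_s|g(x_s)|$. By (2), $\|g\|^2\ge nR^2/(1+\kappa)^2$. So at least $cn$ sites have $|g(x_s)|\ge cR$, and at least half of these have $|z_s|\le C$. Since $f$ is bounded and vanishes at infinity, $\mathcal L<\mathcal L_0-n$ whenever $R$ exceeds a suitable constant $M>1+\sup|g_0|$. We now consider only $R\le M$.

*Step 2: discretization.* Such networks have $O(h)$ coefficients, each at most $Cn^7$ in absolute value. Round the coefficients and $\sigma$ to a polynomially fine grid, and clip the resulting functions at $\pm M$. This gives a nonrandom set $\mathcal F$ of pairs $(\sigma,g)$ with

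$$\ln|\mathcal F|\le Ch\ln n=o(n).$$

It approximates every pair under consideration within $1/n$, both in $\sigma$ and at every sample point. Also, because $|\psi(u)|\le C(1+|u|)$, for $\|g\|,\|g^*\|\le M\sqrt n$ we have

$$|\mathcal L(\rho,\sigma,g)-\mathcal L(\rho^*,\sigma^*,g^*)|\le Cn\{|\rho-\rho^*|+|\sigma-\sigma^*|+n^{-1/2}\|g-g^*\|\}. \tag{9}$$

*Step 3: $\rho$ near $\rho_0$.* The affinity $\alpha(\sigma,d)=\int\{f(u)f((u-d)/\sigma)/\sigma\}^{1/2}du$ is continuous and is less than one except at $(1,0)$. Suppose $(\sigma,g)\in\mathcal F$ and $|\sigma-1|+n^{-1/2}\|g-g_0\|\ge\eta/4$. Since $g-g_0$ is bounded, a fixed fraction of the pairs $(\sigma,g(x_s)-g_0(x_s))$ is bounded away from $(1,0)$. Consequently, for some $c_1>0$,

$$\mathbb E\big[e^{\{\mathcal L(\rho_0,\sigma,g)-\mathcal L_0\}/2}\mid X\big]=\prod_s\alpha(\sigma,g(x_s)-g_0(x_s))\le e^{-c_1n}.$$

Markov's inequality and a union bound give $\mathcal L(\rho_0,\sigma,g)\le\mathcal L_0-c_1n$ for all these pairs w.h.p. By (9), there is $\eta_1\in(0,\eta/2)$ such that $\mathcal L\le\mathcal L_0-c_1n/2$ whenever $|t|\le\eta_1$ and $|\sigma-1|+n^{-1/2}\|g-g_0\|\ge\eta/2$.

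*Step 4: $\rho$ far from $\rho_0$.* Fix $\rho$ with $|t|\ge\eta_1$. Under $P$, the vector $z^c=(A_\rho\zeta)^c$ differs from $A_\rho\zeta$ by $O_p(1)$ in norm. Lemmas 2 and 3(a) give, w.h.p.,

$$(z^c)'B_\rho z^c=(1+v_0)\|B_\rho\|_F^2+o_p(n)\ge2c_2n.$$

Let $T_\rho$ be the same statistic computed after clipping the entries of $z$ at $\pm k$. Given $k_0$, choose $k\ge\sup_{n,\rho}\|A_\rho\|_{rc}(M+k_0)$. Clipping then changes $z$ in norm by at most $C(\sum_s\varepsilon_s^21_{\{|\varepsilon_s|>k_0\}})^{1/2}$. Thus $T_\rho\ge c_2n$ w.h.p. for a large fixed $k_0$.

Under any $P_{\rho,\sigma,g}$, in contrast, the entries of $z$ are i.i.d. Lemma 1 gives $\|T_\rho\|_{sg}\le Ck^2\sqrt n$, so $P_{\rho,\sigma,g}(T_\rho\ge c_2n)\le2e^{-2c_3n}$. The constants are uniform over $|t|\ge\eta_1$. For $(\sigma,g)\in\mathcal F$, a change of measure gives

$$P\{T_\rho\ge c_2n,\ \mathcal L(\rho,\sigma,g)\ge\mathcal L_0-c_3n\}\le2e^{-c_3n}.$$

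Take a union over $\mathcal F$ and over a fixed, sufficiently fine grid of $\rho$. By (9), w.h.p. $\mathcal L\le\mathcal L_0-c_3n/2$ throughout $|t|\ge\eta_1$. ∎

Let $\delta_n$ be any nonrandom sequence tending to zero. By (4) and (9), $p(\rho)\ge\tilde p(\rho)\ge\mathcal L_0-o_p(n)$ uniformly in $|t|\le\delta_n$. Lemma 4 therefore shows that $\hat\rho$ and $\tilde\rho$ are consistent. It also shows that, uniformly in $|t|\le\delta_n$,

$$|\hat\sigma_\rho-1|+n^{-1/2}\|\hat g_\rho-g_0\|=o_p(1),\qquad \max_s|\hat g_\rho(x_s)|\le M\ \text{ w.h.p.} \tag{10}$$

No rate in (10) will be needed.

### 5.3 Asymptotic Distribution

Since $a'\mathbf 1=0$ and $H(\rho)\mathbf 1$ is a constant vector, the profile score (6) splits as

$$a'H(\rho)z=U(\rho)+b'H(\rho)z^c, \tag{11}$$

where

$$U(\rho)=\psi(z-g_0)'\{H(\rho)z\}^c,\qquad b=b(\rho)=\{a-\psi(z-g_0)\}^c.$$

Only the second term in (11) involves the fitted network.

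**Lemma 5.** We have $U(\rho_0)=U_n+O_p(1)$ and $\sup_{|t|\le\delta_n}|\dot U(\rho)+nJ_n|=o_p(n)$.

*Proof.* The averages of $\psi(\varepsilon)$ and $H\zeta$ are both $O_p(n^{-1/2})$, which gives the first claim. Put $V=WY=G\zeta+m_0(1-\rho_0)^{-1}\mathbf 1$, so that $z-g_0=\varepsilon-tV$. Then

$$\dot U(\rho)=-\sum_s\dot\psi(\varepsilon_s-tV_s)V_s\{V-\tau(\rho)z\}^c_s-\dot\tau(\rho)\psi(\varepsilon-tV)'z^c+\tau(\rho)\psi(\varepsilon-tV)'V^c.$$

The $V_s^2$ are uniformly integrable, and $\dot\psi$ is bounded and continuous. Hence

$$\max_s\mathbb E\Big[V_s^2\sup_{|t|\le\delta_n}|\dot\psi(\varepsilon_s-tV_s)-\dot\psi(\varepsilon_s)|^2\Big]\to0.$$

The functions $\psi$, $\tau(\cdot)$ and $\dot\tau(\cdot)$ are Lipschitz. Cauchy–Schwarz now gives $\dot U(\rho)=\dot U(\rho_0)+o_p(n)$ uniformly.

At $t=0$, Lemma 3(a), (5) and $\operatorname{tr}H=0$ show that the sum over $s$ equals

$$I_1(1+v_0)\sum_{s\ne j}H_{sj}^2+(I_1v_0+I_2-1)\sum_sH_{ss}^2+o_p(n).$$

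Up to $o_p(n)$, the other two terms contribute $-\operatorname{tr}G^2+n\tau^2=-\operatorname{tr}H^2$. The total is $-nJ_n+o_p(n)$. ∎

The next lemma takes the place of the usual Donsker and rate conditions.

**Lemma 6.**

$$\sup_{|t|\le\delta_n}\frac1{1+nt^2}\Big|\int_{\rho_0}^{\rho_0+t}b(\rho)'H(\rho)z(\rho)^c\,d\rho\Big|=o_p(1).$$

*Proof. Step 1: permutation.* Let $P_\rho=P_{\rho,1,g_0}$. With the convention $0/0=0$, define

$$\xi(\rho)=\frac{b'H(\rho)z^c}{C_1\Lambda(b,z^c)}.$$

Under $P_\rho$, the pairs $(x_s,z_s(\rho))$ are i.i.d. Permuting them leaves $\hat\sigma_\rho$ and the fitted function unchanged. It therefore permutes $b$ and $z^c$ together and preserves $\Lambda(b,z^c)$. Lemma 1 shows that, for a suitable constant $C_1$,

$$\mathbb E_{P_\rho}e^{\xi(\rho)^2}\le2\qquad\text{for every }\rho.$$

*Step 2: change of measure.* The variable $R(\rho)=e^{\xi(\rho)^2}dP_\rho/dP$ consequently has mean at most $2$ under $P$. By Taylor's theorem and (8), uniformly in $\rho$,

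$$\ln\frac{dP}{dP_\rho}\le|t|\,|\psi(\varepsilon)'V-\operatorname{tr}G|+Ct^2(n+\|V\|^2)\le O_p(1)(1+nt^2).$$

Since $\xi(\rho)^2=\ln R(\rho)+\ln(dP/dP_\rho)$, it follows that

$$|\xi(\rho)|\le O_p(1)(1+\sqrt n|t|)+R(\rho).$$

By Fubini's theorem, $\int_{-r}^r\sqrt n\,R(\rho)\{1+n(\rho-\rho_0)^2\}^{-1}d\rho$ has mean at most $2\pi$. Hence, simultaneously for all $t$,

$$\sqrt n\,\Big|\int_{\rho_0}^{\rho_0+t}|\xi(\rho)|\,d\rho\Big|\le O_p(1)(1+nt^2).$$

*Step 3: the normalizer.* It remains to show that $\Lambda(b,z^c)=o_p(\sqrt n)$. All bounds in this step are uniform in $|t|\le\delta_n$. Since $\psi$ is Lipschitz,

$$|a_s-\psi(z_s-g_0(x_s))|\le C\{|\hat\sigma_\rho-1|(1+|z_s|)+|\hat g_\rho(x_s)-g_0(x_s)|\}.$$

By (10), $\|b\|=o_p(\sqrt n)$ and $|b_s|\le O_p(1)(1+|z^c_s|)$ for all $s$.

Suppose first that $\psi$ is bounded. Then the $b_s$ are bounded, so $\|b\|=o_p(\sqrt n)$ implies $\|b\|_{sg}=o_p(1)$. Thus $\|b\|_{sg}\|z^c\|=o_p(\sqrt n)$. For every $k$,

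$$\|b\odot z^c\|\le(k+O_p(1))\|b\|+C\Big(\sum_s\varepsilon_s^21_{\{|\varepsilon_s|>k\}}\Big)^{1/2}+C\delta_n\|V\|.$$

Letting $n\to\infty$ and then $k\to\infty$ shows that the left side is $o_p(\sqrt n)$.

Suppose instead that $\|\varepsilon_1\|_{sg}<\infty$. The vector $\varepsilon$ then has $\|\varepsilon\|_{sg}=O_p(1)$. Jensen's inequality gives $\|Bu\|_{sg}\le\|B\|_{rc}\|u\|_{sg}$, so $\|z^c\|_{sg}=O_p(1)$. Thus $\|b\|\|z^c\|_{sg}=o_p(\sqrt n)$. The empirical sixth moment of $z^c$ is also $O_p(1)$, and so

$$\|b\odot z^c\|^2\le\|b\|\,\|b\odot z^c\odot z^c\|=o_p(n). \qquad ∎$$

**Theorem 1 (estimated variance).** Under Assumptions 1–5,

$$\sqrt{nJ_n}\,(\hat\rho-\rho_0)=\frac{U_n}{\sqrt{nJ_n}}+o_p(1)\xrightarrow{d}N(0,1),\qquad 2\{p(\hat\rho)-p(\rho_0)\}\xrightarrow{d}\chi^2_1.$$

Both limits remain valid, with $\rho_n$ in place of $\rho_0$, when the true values $(\rho_n,g_n)$ satisfy $\rho_n\to\rho_0$ and $\sup_{\mathcal X}|g_n-g_0|\to0$.

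*Proof.* By (10), w.h.p. $\hat\sigma_\rho$ is interior for all $|t|\le\delta_n$. Integrating (6), and using (11) and Lemmas 5 and 6, gives uniformly in this range

$$p(\rho_0+t)-p(\rho_0)=tU_n-\tfrac12nJ_nt^2+o_p(1)(1+nt^2). \tag{12}$$

Put $t^*=U_n/(nJ_n)$ and $\hat t=\hat\rho-\rho_0$. Choose $\delta_n\to0$ slowly enough that both lie in $[-\delta_n,\delta_n]$ w.h.p. Comparing (12) at these two points yields

$$n(\hat t-t^*)^2\le o_p(1)\{1+nt^{*2}+n(\hat t-t^*)^2\}.$$

Hence $\hat t-t^*=o_p(n^{-1/2}+|t^*|)$. Lemma 3(b) and (12) give both limits.

For varying true values, the argument uses only that $\rho_n$ stays interior, that $g_n$ is uniformly bounded, and (4). These properties persist, and $J_n$ changes by $o(1)$. ∎

Thus ordinary profile likelihood intervals for $\rho$ are valid. To see that $\hat\rho$ is efficient when the scale is unknown, consider the submodel

$$\rho_t=\rho_0+t,\qquad \sigma_t^2=1-2\tau t,\qquad g_t=g_0-t\Big\{\tau(g_0-m_0)+\frac{m_0}{1-\rho_0}\Big\}. \tag{13}$$

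Its score at $t=0$ is exactly $U_n$. So $1/(nJ_n)$ is a Cramér–Rao bound even when $g_0$ is known up to location and scale.

We now turn to $\tilde\rho$. To isolate the effect of overfitting, we remove all approximation error.

**Assumption 6.** The errors are normal, $g_0$ is a network with a fixed number $h_0\ge0$ of neurons, and the first coordinate $x_{s1}$ has a bounded density.

Let $Q(\rho)=\min_{g\in\mathcal G_n}\|z(\rho)-g\|^2$. The amount of overfitting is $D_n=\|\varepsilon\|^2-Q(\rho_0)$.

**Lemma 7.** Under Assumptions 1–6, $\ ch\ln(n/h)\le D_n\le Ch\ln n$ w.h.p.

*Proof.* For a nonrandom function $g$ and $d=g-g_0$, we have $\mathbb E\exp(\varepsilon'd-\|d\|^2/2)=1$. Thus w.h.p. $2\varepsilon'd-\|d\|^2\le2\ln(n|\mathcal F|)$ throughout the net $\mathcal F$. By Lemma 4, w.h.p. the least squares fit is within $1/n$ of this net at all sample points. The upper bound follows from (9).

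For the lower bound, put $k=\lfloor(h-h_0)/2\rfloor$, $l=\lceil\ln(n/k)\rceil$ and $N=\lfloor n/(kl)\rfloor$. Then $l\to\infty$ and $\ln N\sim l$. Order the sites by $x_{s1}$, and form $k$ disjoint groups, each consisting of $N$ disjoint blocks of $l$ consecutive sites. In each group, select the block with the largest sum of errors.

The selected sums are independent maxima of $N$ independent $N(0,l)$ variables. Each has mean $(\sqrt2+o(1))l$ and variance at most $l$, so their total exceeds $kl$ w.h.p. Adding a constant $\eta\in(0,1]$ to $g_0$ on the selected blocks therefore lowers the residual sum of squares by at least $(2\eta-\eta^2)kl\ge\eta kl$.

W.h.p. all gaps between the $x_{s1}$ exceed $n^{-3}$. The indicator of a block is then reproduced at every sample point, within $2e^{-n/2}$, by two neurons

$$F\{n^4(x_{s1}-e_1)\}-F\{n^4(x_{s1}-e_2)\}, \tag{14}$$

where $e_1<e_2$ lie $n^{-3}/2$ outside the ends of the block. For a small fixed $\eta$, the resulting network satisfies (2) w.h.p., because the inequality in Assumption 3 is strict. ∎

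**Theorem 2 (known variance).** Under Assumptions 1–6,

$$\tilde\rho-\rho_0=\frac{\tilde U_n-\tau D_n}{n\tilde J_n}+o_p\Big(\frac1{\sqrt n}+\frac{D_n}n\Big). \tag{15}$$

If $\rho_0\ne0$, then $\sqrt{n\tilde J_n}(\tilde\rho-\rho_0)\xrightarrow{d}N(0,1)$ if and only if $h\ln n=o(\sqrt n)$. If $\rho_0\ne0$ and $h\ln n/\sqrt n\to\infty$, then w.h.p.

$$c\,\frac{h\ln(n/h)}n\le|\rho_0|-|\tilde\rho|\le C\,\frac{h\ln n}n.$$

*Proof.* W.h.p., for $|t|\le\delta_n$ and up to additive constants,

$$p(\rho)=\ln|S(\rho)|-\tfrac n2\ln Q(\rho),\qquad \tilde p(\rho)=\ln|S(\rho)|-\tfrac12Q(\rho).$$

Put $Q_0=Q(\rho_0)$ and $y=\ln\{Q(\rho)/Q_0\}$. The first identity and (12) give $y=-2\tau t+O_p(t^2+1/n)$ uniformly. By Lemma 7, $Q_0=n+o_p(n)$. Therefore

$$\begin{aligned}\tilde p(\rho)-\tilde p(\rho_0)&=p(\rho)-p(\rho_0)-\tfrac12(Q_0-n)y-\tfrac12Q_0(e^y-1-y)\\&=t\{U_n+\tau(Q_0-n)\}-\tfrac12n\tilde J_nt^2+o_p(1)(1+nt^2).\end{aligned}$$

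The coefficient of $t$ equals $\tilde U_n-\tau D_n=o_p(n)$. The comparison used in Theorem 1 gives (15).

If $h\ln n=o(\sqrt n)$, Lemmas 3(c) and 7 give the normal limit. Otherwise, $h\ln(n/h)\ge c\sqrt n$ along a subsequence, because $h\ln(n/h)\ge\min(\tfrac13h\ln n,\,n^{2/3})$ for large $n$. Along that subsequence, (3), (15) and Lemma 7 imply

$$\liminf P\{\rho_0(\tilde\rho-\rho_0)<0\}>\tfrac12,$$

which excludes a centered normal limit. Finally, if $h\ln n/\sqrt n\to\infty$, the term $\tau D_n$ dominates (15), and the stated bounds follow. ∎

### 5.4 Efficiency with Known Variance

Since $\tilde J_n>J_n$ when $\rho_0\neq0$, one might try to keep the extra information and correct the bias of $\tilde\rho$. We show that this cannot be done uniformly over wide networks, because they can imitate a small increase of the variance. Suppose $h/\sqrt n\to\infty$, and put $\eta=\eta_n=(\sqrt n/h)^{1/4}\to0$.

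**Lemma 8.** Under Assumptions 1–6, let $0\le\nu\le C/\sqrt n$. For large $n$ there is a random network $d$, independent of $(X,\varepsilon)$, with at most $h-h_0$ neurons, coefficients $O(n^4)$ and $\sup|d|\le\eta$, having the following property. The total variation distance between the laws of $(X,\varepsilon+d)$ and $(X,\sqrt{1+\nu}\,\varepsilon)$ tends to zero, uniformly in $\nu$.

*Proof.* Divide the range of $x_{s1}$ into $N=\lceil n/\eta\rceil$ intervals of equal probability. First let $d$ be a step function with independent heights $\theta$ on these intervals. Each height equals $\pm\eta$ with probability $\nu/(2\eta^2)$ each, and is zero otherwise.

Given $X$, both laws factor over the intervals. For an interval containing $j\ge1$ sample points, call the two densities $p_j$ and $q_j$. Let $\phi_j$ be the standard normal density on $\mathbb R^j$. From $\int\phi_j(\cdot-u)\phi_j(\cdot-w)/\phi_j=e^{u'w}$ we obtain

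$$\begin{aligned}\int p_j^2/\phi_j&=1+\nu^2\eta^{-4}\{\cosh(j\eta^2)-1\}\le1+\tfrac12j^2\nu^2+\nu^2\eta^4e^j,\\ \int p_jq_j/\phi_j&=\mathbb Ee^{j\nu\theta^2/2}\ge1+\tfrac12j\nu^2,\\ \int q_j^2/\phi_j&=(1-\nu^2)^{-j/2}\le1+\tfrac12j\nu^2+4\nu^4e^j.\end{aligned}$$

Since $\phi_j\le(1+\nu)^{j/2}q_j$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(p_j,q_j)\le\int\frac{(p_j-q_j)^2}{q_j}\le C^j\nu^2(1_{\{j\ge2\}}+\eta^4+\nu^2).$$

An interval contains $j$ points with probability at most $\eta^j/j!$. The total divergence is thus at most $Cn\nu^2(\eta+\nu^2)\to0$, and Pinsker's inequality applies.

The expected number of nonzero heights is $N\nu/\eta^2\le C\sqrt n/\eta^3=Ch\eta$. So w.h.p. there are at most $(h-h_0)/2$ of them; otherwise set $d=0$. Replace each remaining interval indicator by (14), with $e_1,e_2$ its endpoints. These smoothed indicators are nonnegative and sum to at most one, so $\sup|d|\le\eta$. W.h.p. no $x_{s1}$ is within $n^{-3}$ of the at most $h$ endpoints, and then smoothing changes each $d(x_s)$ by at most $he^{-n}$. These modifications change the law by $o(1)$ in total variation. ∎

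Let $\mathcal U_n$ consist of the networks of width $h$ with coefficients at most $n^5$ in absolute value and $\sup_{\mathcal X}|g-g_0|\le2\eta_n$. For an estimator $T$ and $K>0$, define

$$\mathcal R_n(T,K)=\sup_{g\in\mathcal U_n,\ nJ_n(\rho-\rho_0)^2\le K^2}\mathbb E_{\rho,1,g}\min\{nJ_n(T-\rho)^2,\,4K^2\}.$$

Every law in this supremum has error variance exactly one.

**Theorem 3.** Under Assumptions 1–6, suppose $h/\sqrt n\to\infty$. For every $K>0$,

$$\frac1{1+\pi^2/K^2}\le\liminf_{n}\,\inf_T\mathcal R_n(T,K)\le\limsup_n\mathcal R_n(\hat\rho,K)\le1.$$

Letting $K\to\infty$ shows that $\hat\rho$ is locally asymptotically minimax among all estimators, including those that know the variance.

*Proof.* The last inequality follows by applying Theorem 1 along nearly least favorable sequences.

For the first, let $|t|\le L=K/\sqrt{nJ_n}$. Use the path (13), but with $\sigma_t^2=1+u/\sqrt n-2\tau t$, where the constant $u$ is large enough that $\sigma_t^2\ge1$. In terms of the standard normal error vector $e$, the score of this path is $e'B_te-\operatorname{tr}B_t+e'w_t$, where

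$$B_t=G(\rho_t)-\tau\sigma_t^{-2}I,\qquad w_t=\sigma_t^{-1}\{G(\rho_t)g_t+\dot g_t\}.$$

Both $\|B_t-H\|_F$ and $\|w_t-H(g_0-m_0\mathbf 1)\|$ are bounded. The Fisher information is therefore $nJ_n+O(\sqrt n)$, uniformly in $t$.

Give $t$ the prior density $L^{-1}\cos^2(\pi t/(2L))$, whose Fisher information is $\pi^2/L^2$. The van Trees inequality [7] bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the mean model information. Hence the Bayes risk for the loss $nJ_n(T-\rho_t)^2$ is at least $(1+\pi^2/K^2)^{-1}-o(1)$.

Apply this to $T$ clipped to $[\rho_0-L,\rho_0+L]$, whose loss is at most $\min\{nJ_n(T-\rho_t)^2,4K^2\}$. By Lemma 8 with $\nu=\sigma_t^2-1$, the law $P_{\rho_t,\sigma_t,g_t}$ is uniformly within $o(1)$ in total variation of a mixture of laws $P_{\rho_t,1,g_t+d}$. For large $n$, every $g_t+d$ belongs to $\mathcal U_n$. Since the loss is bounded, the lower bound passes to $\mathcal R_n(T,K)$. ∎

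We do not determine whether a corrected estimator can exploit the known variance in the remaining window $\sqrt n/\ln n\lesssim h\lesssim\sqrt n$.

## 6 Examples

### 6.1 Queen Contiguity

On a growing square lattice, the boundary does not affect the limits of $\tau$ and $J_n$. Let $\omega=\{(1+2\cos\theta_1)(1+2\cos\theta_2)-1\}/8$, where $\theta_1,\theta_2$ are independent uniform angles. For normal errors,

$$\tau\to\mathbb E\frac{\omega}{1-\rho_0\omega},\qquad J_n\to(2+v_0)\operatorname{Var}\frac{\omega}{1-\rho_0\omega}.$$

At $\rho_0=0.6$, the value used in the simulations of [22], summing the power series gives $\tau\approx0.11$ and $J_n\approx0.31(2+v_0)$. For narrow networks, estimating the variance thus raises the asymptotic variance by the fraction $2\tau^2/J_n$, which is at most about four percent. In return, the permissible width grows from $o(\sqrt n/\ln n)$ to $o(n/\ln n)$.

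### 6.2 Covariates Shared by Neighbors

Let the graph consist of $n/2$ disjoint edges. Give the two sites of each edge the same covariate, independently across edges, and keep the rest of Assumptions 1–6. Write $\varepsilon_+$ and $\varepsilon_-$ for the within-edge sums and differences of the errors, divided by $\sqrt2$. A network affects only the sums, so

$$Q(\rho)=\Big(\frac{1-\rho}{1-\rho_0}\Big)^2(\|\varepsilon_+\|^2-D)+\Big(\frac{1+\rho}{1+\rho_0}\Big)^2\|\varepsilon_-\|^2.$$

Here the overfitting $D$ obeys the bounds of Lemma 7, by the same proof applied to the $n/2$ sums. Maximizing $\frac n2\ln(1-\rho^2)-\frac n2\ln Q(\rho)$ gives, w.h.p.,

$$\frac{1-\hat\rho}{1+\hat\rho}=\frac{1-\rho_0}{1+\rho_0}\Big(\frac{\|\varepsilon_-\|^2}{\|\varepsilon_+\|^2-D}\Big)^{1/2}.$$

Thus $\hat\rho$ is not $\sqrt n$-consistent when $h\ln n/\sqrt n\to\infty$. The independence of the covariates in Theorem 1 cannot be replaced by finite-range dependence alone.
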